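# Residual bounds at approximate stationary points of the natural merit function

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Júdice, Martínez and Patrício gave conditions under which stationary points of the natural merit function solve a complementarity problem. We strengthen their theorems for nonlinear problems to inequalities that also hold at nonstationary points. The main one concerns feasible variational inequalities with smooth convex constraints whose linear part defines a bounded set. On each level set, the residual is bounded by explicit powers of the projected gradient, the size of the multipliers and the operator's lack of monotonicity. No constraint qualification is needed. Among bounds that depend on the operator only through a bound on its derivative, the powers of the projected gradient and of the lack of monotonicity are optimal, both in general and under a linear error bound for the constraints. For monotone problems with locally Lipschitz derivatives, the projected gradient method then reduces this nonconvex merit function at the rate $O(1/k)$. This holds from every starting point if the constraints are affine, and from every point of sufficiently small merit value under Slater's condition.

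**Keywords** Complementarity problems · Merit functions · Variational inequalities · Complexity

**Mathematics Subject Classification** 90C33 · 90C30 · 65K05

## 1 Introduction

Let $\Omega=\{z=(x,y,w)\in\mathbb R^{n+m+n}: x,w\ge0\}$, and let $H$ be a continuously differentiable map from a neighborhood of $\Omega$ into $\mathbb R^{n+m}$. The *Complementarity Problem* (CP) asks for a point $z\in\Omega$ with $H(z)=0$ and $x^\top w=0$. Its solutions are the zeros in $\Omega$ of the *natural merit function*

$$f(z)=\|F(z)\|^2,\qquad F(z)=(H(z),x_1w_1,\dots,x_nw_n). \tag{1}$$

The choice $H=G(x)-w$ gives the Nonlinear Complementarity Problem. Another instance is the KKT system of the Variational Inequality Problem

$$\text{find } \bar x\in\mathcal K \text{ such that } G(\bar x)^\top(x-\bar x)\ge0\ \text{ for all } x\in\mathcal K, \tag{2}$$

where

$$\mathcal K=\{x\in\mathcal K_1: g(x)\le0\},\qquad \mathcal K_1=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}.$$

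Throughout, $G:\mathbb R^n\to\mathbb R^n$ is of class $C^1$, and the components $g_1,\dots,g_l$ of $g$ are convex and of class $C^2$ on $\mathbb R^n$.

Conditions under which stationary points of a merit function are solutions have been studied extensively. See [1,10,14] for smooth reformulations with bounds, and [8,9] for reformulations based on the Fischer–Burmeister function. The closest work is that of Andreani, Júdice, Martínez and Patrício [2]. They proved that a stationary point of $f$ over $\Omega$ is a solution in two situations:

- the Jacobian $F'$ is nonsingular at that point [2, Theorem 1];
- the CP comes from (2), $\mathcal K\ne\emptyset$, $\mathcal K_1$ is bounded, and $G$ is monotone on the nullspace of $A$ [2, Theorem 2].

Algorithms built on $f$ appear in [3,4]. Asymptotically stationary sequences of other merit functions were studied in [11].

The theorems of [2] concern exact stationary points. A bound-constrained solver stops when the projected gradient residual

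$$\pi(z)=\|z-P_\Omega(z-\nabla f(z))\|$$

is small, and this difference matters. We show that, under the hypotheses of [2, Theorem 2], there may be a sequence along which $\pi\to0$ and $f\to1$.

Our main result, Theorem 2, says what a small value of $\pi$ does guarantee. Assume that $\mathcal K\neq\emptyset$ and that $\mathcal K_1$ is bounded. Then, on each level set of $f$,

$$\|F\|\le C\left[(\Lambda^3\pi)^{1/(5-3\theta)}+(\Lambda\varepsilon)^{1/(2-\theta)}\right].$$

Here $\Lambda$ measures the multipliers of the inequality constraints, $\varepsilon$ measures the lack of monotonicity at the current point, and $\theta\in[0,1]$ is the exponent of an error bound for the constraints. One may always take $\theta=0$, and [2, Theorem 2] is the case $\pi=\varepsilon=0$. Theorem 3 shows in what sense the exponents are optimal.

For a monotone problem with affine constraints or a Slater point, the bound reads $f\le C\Lambda^3\pi$. On bounded sets, $f$ is therefore gradient dominated of degree one, as in [15], just as a convex function is. This needs neither strict monotonicity nor a nonsingular Jacobian.

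In Theorem 4 we deduce that, if the derivatives are locally Lipschitz, the projected gradient method achieves $f(z^k)=O(1/k)$. The starting point is arbitrary for affine constraints and must have a small merit value in the Slater case. The extragradient method has a comparable rate [7], and faster methods exist for unconstrained minimax problems [17]. The interest of Theorem 4 is that the rate is obtained by a general-purpose minimization method applied to $f$.

We begin with Theorem 1, a quantitative form of [2, Theorem 1] for arbitrary $H$ that also covers points with $x_i=w_i=0$.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $P_S$ for the projection onto a closed convex set $S$, and $u_+$ for the componentwise positive part of $u$. The columns of $\nabla g(x)$ are the gradients $\nabla g_j(x)$.

## 2 Approximate stationarity and the natural merit function

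We first consider the general CP. For $z\in\Omega$, put

$$\chi(z)=\min\{\|\nabla f(z)-(v,0,\zeta)\|:\ v,\zeta\ge0,\ v^\top x=\zeta^\top w=0\}.$$

Like $\pi$, this function vanishes exactly at the stationary points of $f$ over $\Omega$.

If $x_i=w_i=0$ for some $i$, then $F'(z)$ has a zero row and [2, Theorem 1] gives no information. We avoid this by normalizing the rows. Let $\varrho_i=(x_i^2+w_i^2)^{1/2}$ and write $(x_i,w_i)=\varrho_i(\xi_i,\omega_i)$, where $(\xi_i,\omega_i)$ is a nonnegative unit vector. This vector may be chosen freely when $\varrho_i=0$. Define

$$J=\begin{bmatrix}H_x(z)&H_y(z)&H_w(z)\\ \operatorname{diag}(\omega)&0&\operatorname{diag}(\xi)\end{bmatrix},$$

and let $\sigma(z)$ be the minimum, over all these choices, of the smallest singular value of $J$. A similar selection of rows is used in [16] for linear least squares over the complementarity set.

**Theorem 1** *For every $z\in\Omega$,*

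$$\chi(z)\ \ge\ 2\sigma(z)\Big(\|H(z)\|^2+\sum_{i=1}^n(x_i^2+w_i^2)\,x_i^2w_i^2\Big)^{1/2}. \tag{3}$$

*In particular, a stationary point with $\sigma(z)>0$ solves the CP.*

*Proof* Let $(v,\zeta)$ attain the minimum in the definition of $\chi(z)$. We can choose $J$ and numbers $\nu_i$ so that

$$(v_i,\zeta_i)=\nu_i(\omega_i,\xi_i),\qquad \nu_ix_iw_i=0,\qquad i=1,\dots,n.$$

Indeed, if $x_iw_i>0$, take $\nu_i=0$. If $x_i=0<w_i$, then $\zeta_i=0$ and $(\omega_i,\xi_i)=(1,0)$, so take $\nu_i=v_i$. The case $w_i=0<x_i$ is symmetric. If $x_i=w_i=0$, choose $(\omega_i,\xi_i)$ parallel to $(v_i,\zeta_i)$.

With these choices,

$$\nabla f(z)-(v,0,\zeta)=J^\top\big(2H(z),\ (2\varrho_ix_iw_i-\nu_i)_{i=1}^n\big).$$

Since $\nu_ix_iw_i=0$, we have $|2\varrho_ix_iw_i-\nu_i|\ge2\varrho_ix_iw_i$. Taking norms gives (3). □

If $F'(z)$ is nonsingular, then $J$ is a row scaling of it and $\sigma(z)>0$. Thus Theorem 1 contains [2, Theorem 1]. Equality holds in (3) for $H=(x-w)/\sqrt2$ at every point $x=w>0$.

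For monotone problems $\sigma$ may vanish, and another argument is needed. From now on we consider (2). We write $z=(x,\mu,y,w,\alpha)$, define $\Omega$ by $x,\mu,w,\alpha\ge0$, and take $H=(p,s,h)$ with

$$p=G(x)+\nabla g(x)\mu-A^\top y-w,\qquad s=Ax-b,\qquad h=g(x)+\alpha.$$

The merit function (1) becomes

$$f(z)=\|p\|^2+\|s\|^2+\|h\|^2+\sum_{i=1}^n(x_iw_i)^2+\sum_{j=1}^l(\mu_j\alpha_j)^2.$$

Put $\Lambda(z)=1+\|w\|+\|\mu\|$. Let $\varepsilon(x)$ be the least $\varepsilon\ge0$ such that

$$u^\top G'(x)u\ge-\varepsilon\|u\|^2\quad\text{whenever } Au=0.$$

Monotonicity on the nullspace of $A$ means that $\varepsilon(x)=0$ for all $x\ge0$.

Suppose that $\mathcal K\ne\emptyset$ and that $\mathcal K_1$ is bounded, and fix $R_0>0$. The convex set

$$X=\{x\ge0:\|Ax-b\|\le R_0\}$$

has the same recession cone as $\mathcal K_1$, so it is compact. Let $\theta\in[0,1]$ and $\kappa>0$ satisfy

$$\operatorname{dist}(x,\mathcal K)\le\kappa\big(\|Ax-b\|+\|g(x)_+\|\big)^\theta\quad\text{for all } x\in X. \tag{4}$$

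For $\theta=0$ the right-hand side is read as $\kappa$, so (4) is no restriction.

Hoffman's theorem [12] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints, and that the constant depends only on the coefficient matrix. Hence (4) holds with $\theta=1$ if $g$ is affine.

It also holds with $\theta=1$ under *Slater's condition*, that is, if $g(\hat x)<0$ for some $\hat x\in\mathcal K_1$. To see this, project $x$ onto $\mathcal K_1$ using Hoffman's theorem. Then move toward $\hat x$ by a fraction proportional to the remaining violation of $g\le0$.

**Theorem 2** *Suppose that $\mathcal K\ne\emptyset$, that $\mathcal K_1$ is bounded and that (4) holds. Then every $z\in\Omega$ with $\|F(z)\|\le R_0$ satisfies*

$$\|F(z)\|\le C\left[\big(\Lambda(z)^3\pi(z)\big)^{\frac1{5-3\theta}}+\big(\Lambda(z)\varepsilon(x)\big)^{\frac1{2-\theta}}\right]. \tag{5}$$

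*The constant $C$ depends only on $A,b,g,R_0,\theta,\kappa$ and an upper bound for $\|G'\|$ on $X$.*

*In particular, if $G$ is monotone on the nullspace of $A$, then $f^{5/2}\le C\Lambda^3\pi$ on this level set, with a constant of the same kind. If, in addition, $g$ is affine or Slater's condition holds, then*

$$f(z)\le C\Lambda(z)^3\pi(z). \tag{6}$$

As in [2], the proof tests the optimality conditions against $p$ and against a feasible point. The new work lies in controlling the errors, which involve almost active bounds, large multipliers and the curvature of $g$.

*Proof* The letter $C$ denotes constants with the stated dependence, and may change from line to line. We omit the arguments of $\pi,\Lambda,\varepsilon$ and write

$$R=\|F(z)\|,\qquad \rho=\|(s,h)\|,\qquad c=\max_{i,j}\{x_iw_i,\mu_j\alpha_j\},\qquad Q=\sum_j\mu_j\nabla^2g_j(x).$$

Each of $\|p\|,\rho,c$ is at most $R\le R_0$. Since $x\in X$, we have $\|x\|\le C$ and $\|\alpha\|=\|h-g(x)\|\le C$. The matrix $Q$ is positive semidefinite and $\|Q\|\le C\Lambda$. With

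$$r=G'(x)^\top p+Qp+A^\top s+\nabla g(x)h,$$

the derivatives of $f/2$ are

$$\begin{aligned}
&\partial_{x_i}=r_i+x_iw_i^2, &&\partial_{w_i}=-p_i+x_i^2w_i, &&\partial_y=-Ap,\\
&\partial_{\mu_j}=\nabla g_j(x)^\top p+\mu_j\alpha_j^2,\quad &&\partial_{\alpha_j}=h_j+\mu_j^2\alpha_j.
\end{aligned}\tag{7}$$

For a sign-constrained coordinate $z_i$, the corresponding component of $z-P_\Omega(z-\nabla f(z))$ is $\min\{z_i,2\partial_{z_i}\}$. For these coordinates, therefore,

$$\partial_{z_i}\ge-\pi,\qquad\text{and}\qquad |\partial_{z_i}|\le\pi\ \text{ if } z_i>\pi. \tag{8}$$

The free variable $y$ gives $\|Ap\|\le\pi$.

*Step 1: the residual $p$.* Since $\mathcal K_1$ is nonempty and bounded, $u\le0$ and $Au=0$ imply $u=0$. By compactness of the unit sphere, $\|u\|\le C(\|u_+\|+\|Au\|)$ for all $u$. By (7) and (8), $p_i\le x_i^2w_i+\pi\le Cc+\pi$. Hence

$$\|p\|\le C(c+\pi). \tag{9}$$

*Step 2: the infeasibility.* We claim that

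$$\rho^{2-\theta}\le C\Lambda(c+\pi). \tag{10}$$

We may assume that $\rho>0$. Put

$$\tilde x=P_{\mathcal K}(x),\qquad u=(x,\alpha),\qquad \tilde u=(\tilde x,-g(\tilde x))\ge0.$$

We have $g(x)\le h$ and $\alpha+g(\tilde x)=h-g(x)+g(\tilde x)$. So (4) gives $\|u-\tilde u\|\le C\rho^\theta$.

By (7) and (9), the gradient of $f/2$ with respect to $u$ is $d+e$, where

$$d=(A^\top s+\nabla g(x)h,\ h),\qquad \|d\|\le C\rho,\qquad \|e\|\le C\Lambda(c+\pi).$$

Let $\eta=\pi+\|e\|$. By (8), $d_i\ge-\eta$ for all $i$, and $|d_i|\le\eta$ if $u_i>\pi$.

Thus $(u_i-\tilde u_i)d_i\le\eta|u_i-\tilde u_i|$ whenever $u_i>\pi$ or $u_i<\tilde u_i$. In the remaining case $0\le u_i-\tilde u_i\le\pi$, and the product is at most $\pi|d_i|$. Consequently,

$$(u-\tilde u)^\top d\le C\rho^\theta\eta+C\pi\rho\le C\rho^\theta\eta.$$

On the other hand,

$$(u-\tilde u)^\top d=\rho^2+h^\top\Delta,\qquad \Delta=g(\tilde x)-g(x)-\nabla g(x)^\top(\tilde x-x).$$

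Convexity gives $\Delta\ge0$, and $\|\Delta\|\le C\|x-\tilde x\|\le C\rho^\theta$. Each $h_j$ is a component of $d$, so $h_j\ge-\eta$ and $h^\top\Delta\ge-C\rho^\theta\eta$. Hence $\rho^2\le C\rho^\theta\eta$, which proves (10).

Now $R\le C(\|p\|+c+\rho)$, the numbers $\|p\|$ and $c$ are at most $R_0$, and $2-\theta\ge1$. So (9) and (10) yield

$$R^{2-\theta}\le C\Lambda(c+\pi). \tag{11}$$

*Step 3: the products.* Let $(\xi,\omega,\beta,\gamma)$ be any of the $n+l$ quadruples

$$(x_i,\ w_i,\ r_i,\ -p_i),\qquad(\mu_j,\ \alpha_j,\ \nabla g_j(x)^\top p,\ h_j).$$

By (7), $\partial_\xi=\beta+\xi\omega^2$ and $\partial_\omega=\gamma+\xi^2\omega$. Moreover, $\xi\omega\le c$ and $\xi,\omega\le C\Lambda$. We claim that

$$(\xi\omega)^3\le\beta\gamma+C\pi(|\beta|+|\gamma|)+\pi^2+C\Lambda\pi c^2. \tag{12}$$

If $\xi,\omega>\pi$, this follows from (8) and the identity $(\xi\omega)^3=(\partial_\xi-\beta)(\partial_\omega-\gamma)$.

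Otherwise we may assume, by symmetry, that $\xi\le\pi$. Then $(\xi\omega)^3\le C\Lambda\pi c^2$ and $\xi^2\omega\le R_0\pi$. If $\omega>\pi$, then (8) gives $|\gamma|\le C\pi$. If $\omega\le\pi$, then also $\xi\omega^2\le R_0\pi$, and (8) gives $\beta,\gamma\ge-C\pi$. In both cases $\beta\gamma\ge-C\pi(|\beta|+|\gamma|)$, and (12) follows.

Summing over the quadruples, we have

$$\sum\beta\gamma=-p^\top G'(x)p-p^\top Qp-s^\top Ap,\qquad \sum(|\beta|+|\gamma|)\le C(R+\|Qp\|).$$

The component of $p$ orthogonal to the nullspace of $A$ has norm at most $C\|Ap\|\le C\pi$. Therefore

$$-p^\top G'(x)p\le\varepsilon\|p\|^2+C\pi\|p\|.$$

Also $|s^\top Ap|\le\pi R$. Finally, $\|Qp\|^2\le\|Q\|\,p^\top Qp$, so for any constant $C'$,

$$C'\pi\|Qp\|\le p^\top Qp+\tfrac14C'^2\|Q\|\pi^2.$$

When we sum (12), the term in $\|Qp\|$ is thus absorbed by $-p^\top Qp$. We obtain a constant $C_0\ge1$ such that

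$$c^3\le\varepsilon\|p\|^2+C_0\big(\pi R+\Lambda\pi^2+\Lambda\pi c^2\big). \tag{13}$$

*Step 4: conclusion.* We may assume that $R>0$. There are two cases.

Case 1: $c\le2C_0\Lambda\pi$. By (11), $R^{2-\theta}\le C\Lambda^2\pi$. Since $5-3\theta\ge2-\theta$ and $R\le R_0$, we get $R^{5-3\theta}\le C\Lambda^3\pi$.

Case 2: $c>2C_0\Lambda\pi$. Then

$$\pi\le c,\qquad \Lambda\pi^2\le\pi R,\qquad C_0\Lambda\pi c^2\le c^3/2.$$

By (9) and (13), $c^3\le C(\varepsilon c^2+\pi R)$. Hence either $c\le C\varepsilon$ or $c^3\le C\pi R$. By (11), $R^{2-\theta}\le C\Lambda c$. It follows that

$$R^{2-\theta}\le C\Lambda\varepsilon\qquad\text{or}\qquad R^{6-3\theta}\le C\Lambda^3\pi R.$$

Each of these alternatives implies (5). The last two assertions follow by taking $\varepsilon=0$ with $\theta=0$ and $\theta=1$. □

**Remark.** Theorem 2 also gives information on exact stationary points when $G$ is not monotone. For $\theta=1$, every stationary point in the level set satisfies $\|F(z)\|\le C\Lambda(z)\varepsilon(x)$. A stationary point with moderate multipliers is therefore an approximate solution whenever $G$ is almost monotone there.

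Next we examine the exponents in (5).

**Theorem 3**

*(i) Let $\theta=1/E$, where $E=1$ or $E$ is a positive even integer. Theorem 2, with the stated dependence of $C$, becomes false if either $1/(5-3\theta)$ or $1/(2-\theta)$ is replaced by a larger number, even for affine $G$ and $\Lambda\le2$. The same holds for $\theta=0$.*

*(ii) The factor $\Lambda^3$ cannot be replaced by $\Lambda^a$ with $a<3$, even for $G=0$ and $l=0$.*

*(iii) There is a fixed problem with $l=0$, $\mathcal K$ a nonempty polytope and $G$ monotone of class $C^\infty$, for which $\pi(z^k)\le f(z^k)$ and $0<f(z^k)\to0$ along a bounded sequence in $\Omega$. Thus the power of $\pi$ in (6) is optimal even if $C$ may depend arbitrarily on $G$.*

*Proof* (i) Take $n=3$, $A=(1,1,1)$, $b=3$ and $g(x)=(x_1-1)^E$. By Hoffman's theorem, (4) holds with $\theta=1/E$. For small $t>0$, put $c=Et^{2E-1}$, choose $\eta\in\{0,c^2\}$, and define

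$$x=(1+t,1,1-t),\qquad w=(0,c,0),\qquad y=\mu=\alpha=0,$$

$$p=(-\eta,\ c,\ \eta-c),\qquad u=(c,c^2,0),\qquad M=\frac{up^\top-pu^\top-(p^\top u)I}{\|p\|^2}.$$

Let $G(x')=M(x'-x)+p+w$. For small $t$ we have $\|M\|\le2$ and $\Lambda\le2$. The residuals at this point are $p$, $s=0$ and $h=t^E$. Hence $t^E\le\|F\|\to0$ as $t\to0$.

We have $M^\top p=-u$ and $\nabla g(x)h+(x_iw_i^2)_i=u$. So (7) gives

$$\partial_x=0,\qquad \partial_y=0,\qquad \partial_w=(\eta,0,c-\eta),\qquad \partial_\alpha=t^E,\qquad \partial_\mu=-Et^{E-1}\eta.$$

Therefore

$$\pi=2Et^{E-1}\eta,\qquad \varepsilon=\frac{p^\top u}{\|p\|^2}=\frac{c^3-c\eta}{\|p\|^2}.$$

For $\eta=c^2$ we get $\varepsilon=0$ and $\pi=2E^3t^{5E-3}$. Then $\pi^{1/(5-3\theta)}$ is a constant multiple of $t^E$.

For $\eta=0$ we get $\pi=0$ and $\varepsilon=Et^{2E-1}/2$. Then $\varepsilon^{1/(2-\theta)}$ is a constant multiple of $t^E$.

In each case a larger exponent would make the right-hand side of (5) equal to $o(t^E)$, which is impossible.

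These examples also satisfy (4) with $\theta=0$. Since $E/(5E-3)\to1/5$ and $E/(2E-1)\to1/2$ as $E\to\infty$, the assertion for $\theta=0$ follows.

(ii) Take $n=1$, $A=b=1$ and $G=0$. At $x=1/(1+t^2)$, $y=-t$, $w=t$, we have

$$\partial_x=\partial_y=0,\qquad \partial_w=\frac{t}{(1+t^2)^2},\qquad f=\frac{t^2}{1+t^2}.$$

As $t\to\infty$, $f\to1$, whereas $\Lambda^a\pi\le2(1+t)^at^{-3}\to0$.

(iii) Let $\varphi$ be a strictly increasing $C^\infty$ function with $\varphi(1)=0$ whose derivative vanishes along a sequence $\xi_k\downarrow1$ in $(1,2)$. Take $A=(1,1)$, $b=2$ and $G(x)=(\varphi(x_1),0)$. For $\xi=\xi_k$, put

$$\omega=\frac{\varphi(\xi)}{1+2\xi^2},\qquad x=(\xi,2-\xi),\qquad y=\xi^2\omega,\qquad w=(\omega,0).$$

Then $p=(\xi^2\omega,-\xi^2\omega)$, and (7) gives

$$\partial_x=(\xi\omega^2,0),\qquad \partial_y=0,\qquad \partial_w=(0,\xi^2\omega).$$

Hence $\pi\le2\xi\omega^2\le\xi^2(1+2\xi^2)\omega^2=f$, and $0<f\to0$. □

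We now turn to the projected gradient method. Fix $0<\tau_{\min}\le\tau_{\max}$ and $z^0\in\Omega$. At iteration $k$, choose any $\tau_k\in[\tau_{\min},\tau_{\max}]$. Let $t_k$ be the first of $\tau_k,\tau_k/2,\tau_k/4,\dots$ for which

$$z^{k+1}=P_\Omega\big(z^k-t_k\nabla f(z^k)\big)\quad\text{satisfies}\quad f(z^{k+1})\le f(z^k)-\frac{\|z^{k+1}-z^k\|^2}{2t_k}. \tag{14}$$

The example in Theorem 3(ii) shows that level sets may be unbounded and that the factor $\Lambda^3$ cannot be ignored. To bound the multipliers along the iterates we use the following lemma. It is a variant of the perceptron cycling theorem [6] and of Meshulam's theorem on successive projections [13]; see also [5]. We prove it in the form needed here.

**Lemma 1** *Let $\mathcal A\subset\mathbb R^N$ be finite and let $\Gamma\ge0$. Suppose that, for each $k$, the vector $\lambda^{k+1}-\lambda^k$ is a nonnegative combination of vectors $a\in\mathcal A$ with $a^\top\lambda^{k+1}\le\Gamma$. Then $(\lambda^k)$ is bounded.*

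*Proof* Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\mathcal A$, including $\{0\}$. Choose $0=r_0<r_1<\dots<r_N$ successively so that

$$r_{j+1}^2-r_j^2>\frac{(\Gamma+\|a\|r_j)^2}{\|a-P_Sa\|^2} \tag{15}$$

whenever $S\in\mathcal S$ has dimension $j$ and $a\in\mathcal A\setminus S$. Define

$$V(\lambda)=\max_{S\in\mathcal S}\big\{\|\lambda-P_S\lambda\|^2+r_{\dim S}^2\big\}\ \ge\ \|\lambda\|^2.$$

It suffices to show that $V(\lambda^{k+1})\le V(\lambda^k)$.

Write $\lambda=\lambda^{k+1}$. Let $S$, of dimension $j$, attain the maximum at $\lambda$, and put $\nu=\lambda-P_S\lambda$. Comparison with $\{0\}$ gives $\|P_S\lambda\|\le r_j$.

Let $a\in\mathcal A$ satisfy $a^\top\lambda\le\Gamma$. We claim that $a^\top\nu\le0$. This is clear if $a\in S$. Otherwise, comparison with $S+\mathbb Ra$ gives

$$\frac{(a^\top\nu)^2}{\|a-P_Sa\|^2}\ge r_{j+1}^2-r_j^2.$$

By (15), $|a^\top\nu|>\Gamma+\|a\|r_j$. But $a^\top\nu=a^\top\lambda-a^\top P_S\lambda\le\Gamma+\|a\|r_j$, so $a^\top\nu<0$.

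Thus $\nu^\top(\lambda^{k+1}-\lambda^k)\le0$. By convexity of the squared distance to $S$,

$$V(\lambda^k)\ge\|\lambda^k-P_S\lambda^k\|^2+r_j^2\ge V(\lambda^{k+1})-2\nu^\top(\lambda^{k+1}-\lambda^k)\ge V(\lambda^{k+1}).\qquad\square$$

**Theorem 4** *Suppose that $\mathcal K\ne\emptyset$, that $\mathcal K_1$ is bounded, that $G$ is monotone on the nullspace of $A$, and that $G'$ and the Hessians $\nabla^2g_j$ are locally Lipschitz. Assume one of the following:*

*(a) $g$ is affine or $l=0$, and $z^0\in\Omega$ is arbitrary;*

*(b) Slater's condition holds and $\|F(z^0)\|\le\delta$, for a suitable $\delta>0$ that depends only on $A,b,g$.*

*Then the sequence (14) is bounded, its limit points solve the CP, and there is a constant $C$ such that, for all $k\ge1$,*

$$f(z^k)\le\frac Ck,\qquad \operatorname{dist}(x^k,\mathcal K)\le\frac C{\sqrt k},\qquad \max_{\tilde x\in\mathcal K}G(x^k)^\top(x^k-\tilde x)\le\frac C{\sqrt k}.$$

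*Proof* The projection inequality gives

$$\nabla f(z^k)^\top(z^{k+1}-z^k)\le-\|z^{k+1}-z^k\|^2/t_k.$$

Hence the test in (14) is passed once $t_k\le1/L$, where $L$ is a Lipschitz constant of $\nabla f$ on a ball containing $z^k$ and its trial points. The method is therefore well defined and $f(z^k)$ is nonincreasing. In particular, $x^k$, $\alpha^k$ and $p^k$ are bounded.

We first bound $\mu^k$ in case (b). Let $\hat x$ be a Slater point, put $\gamma=-\max_jg_j(\hat x)>0$, and let $z\in\Omega$ satisfy $\|F(z)\|\le\delta$. The polyhedron $\{x'\ge0:Ax'=Ax\}$ contains $x$. By Hoffman's theorem it contains a point $x'$ with $\|x'-\hat x\|\le C_A\delta$, where $C_A$ depends only on $A$.

Choose $\delta$ so small that this forces $h_j-g_j(x')\ge\gamma/2$ for all $j$. By convexity of $g$,

$$(x'-x)^\top p\le(x'-x)^\top G(x)+\mu^\top(g(x')-h+\alpha)+x^\top w.$$

Thus

$$\frac\gamma2\sum_j\mu_j\le(x'-x)^\top(G(x)-p)+\mu^\top\alpha+x^\top w.$$

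The right-hand side is bounded on the level set, so $\mu^k$ is bounded.

Now put $\lambda=(y,w,\mu)$ in case (a) and $\lambda=(y,w)$ in case (b). In both cases $p=q+B\lambda$ for a constant matrix $B$. Here $q=G(x)$ in case (a) and $q=G(x)+\nabla g(x)\mu$ in case (b). Since $p^k$ and $q^k$ are bounded, there is $\Gamma$ with $\|B\lambda^k\|\le\Gamma$ for all $k$. By (7) and (14),

$$\lambda^{k+1}-\lambda^k=-2t_kB^\top p^k-2t_kD_k\lambda^k+\nu^k.$$

The matrix $D_k$ is diagonal and nonnegative, with zeros in the $y$-coordinates. The vector $\nu^k\ge0$ comes from the projection, and $\nu_i^k>0$ only if $\lambda_i^{k+1}=0$.

Let $e_i$ denote the coordinate vectors. The step is a nonnegative combination of

- the rows of $B$ and their negatives;
- vectors $-e_i$ with $\lambda_i^{k+1}\ge0$;
- vectors $e_i$ with $\lambda_i^{k+1}=0$.

Each such vector $a$ satisfies $a^\top\lambda^{k+1}\le\Gamma$. By Lemma 1, $(\lambda^k)$ is bounded, and hence so is $(z^k)$.

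All trial points now lie in a fixed ball, so $t_k$ is bounded away from zero. A componentwise comparison gives $\|z^{k+1}-z^k\|\ge\min\{1,t_k\}\,\pi(z^k)$. Since $\Lambda(z^k)$ is bounded, (6) and (14) provide $c_1>0$ such that

$$f(z^{k+1})\le f(z^k)-c_1f(z^k)^2.$$

As long as $f(z^{k+1})>0$, this implies $1/f(z^{k+1})\ge1/f(z^k)+c_1$. Hence $f(z^k)\le1/(c_1k)$, and every limit point solves the CP.

The bound on $\operatorname{dist}(x^k,\mathcal K)$ follows from (4) with $\theta=1$. Finally, for $z\in\Omega$ and $\tilde x\in\mathcal K$, convexity of $g$ gives

$$G(x)^\top(x-\tilde x)\le p^\top(x-\tilde x)+\mu^\top(\alpha-h)+y^\top s+x^\top w.$$

Along the bounded sequence $(z^k)$, the right-hand side is at most a constant times $\|F(z^k)\|$. □

**Remark.** Multiplying $G$ by $\tau>0$ changes neither the solutions of (2) nor $\delta$. If a point $x^0\in\mathcal K$ is known, take zero multipliers and $\alpha^0=-g(x^0)$. Then $\|F(z^0)\|=\tau\|G(x^0)\|$, so the restriction on $z^0$ in (b) is met for small $\tau$.

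## 3 Conclusions

Theorems 1 and 2 of [2] are limiting cases of inequalities that hold at nonstationary points. For a general CP, the inequality involves a row-normalized Jacobian (Theorem 1). For a feasible variational inequality with $\mathcal K_1$ bounded, no nonsingularity is needed: on each level set, the residual is controlled by the projected gradient, the multipliers and the lack of monotonicity (Theorem 2). The exponents are optimal in the senses stated in Theorem 3. For monotone problems on polytopes with $G'$ locally Lipschitz, the projected gradient method reaches $\|F\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations from any starting point, although level sets may be unbounded (Theorem 4).

Three questions are not settled here. For nonlinear constraints, we have not proved that the multipliers stay bounded from an arbitrary starting point. For $\theta<1$, the optimality examples use a family of operators, so a better exponent may hold for each fixed $G$. We have also not shown that the factor $\Lambda$ multiplying $\varepsilon$ in (5) is necessary.
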